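# NON-OSCILLATION OF A GRADIENT PROJECTION METHOD WITH SHORT CONSTANT STEPS ON ANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration $x_{k+1}=(1-\lambda)x_k+\lambda P[x_k-\alpha\nabla f(x_k)]$, where $f$ is real analytic, $P$ is the projection on a closed convex subanalytic set $X\subset R^n$, $0<\lambda\le 1$, and the constant stepsize satisfies $\alpha\nabla^2f<I$ on $X$. We ask whether a bounded sequence of iterates enters and leaves each subanalytic set only finitely many times. We prove that it does for every such $X$ if $\lambda<1$. For $\lambda=1$ we prove it when $X$ is a polyhedron, or is given by analytic inequalities with linearly independent active gradients. For other sets it holds unless the iterates approach some subanalytic set superlinearly. Whenever the conclusion holds, the set of constraints active at the projected points is eventually constant and every coordinate is eventually monotone. Neither strict complementarity nor a second order condition is assumed.

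## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\qquad\text{subject to } x\in X, \tag{1}$$

where $X\subset R^n$ is closed, convex and subanalytic, and $f$ is real analytic on an open set containing $X$. Semialgebraic sets, and sets given by finitely many analytic inequalities, are subanalytic. With $P$ the projection on $X$, the method is

$$x_{k+1}=T(x_k),\qquad T(x)=(1-\lambda)x+\lambda P[x-\alpha\nabla f(x)],\qquad x_0\in X. \tag{2}$$

Here $\lambda\in(0,1]$ and $\alpha>0$ are fixed, and we assume throughout that

$$M(x)=I-\alpha\nabla^2f(x)\ \text{ is positive definite for all } x\in X. \tag{3}$$

For $\lambda=1$ this is the method of Goldstein [2] and Levitin and Polyak [3]. Under (3) it is also the method with the Armijo rule along the projection arc [1], [4], if the first trial stepsize is $\alpha$ and the sufficient decrease parameter is at most $1/2$.

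Gafni and Bertsekas [1] proved that the limit points of the Armijo method are stationary, with no condition on the closed convex set $X$. They recommend the method for its ability to identify active constraints. The theorems that justify this recommendation, however, assume strict complementarity or a geometric form of it [4], [5], [6]. Without such an assumption the active set is known to lie eventually between two fixed sets (see [7]), which leaves open whether it ever stops changing. For analytic data the iterates converge [8], [9], but a convergent sequence can still touch and leave a constraint infinitely often.

We treat this as a case of a more general question. Call a sequence *non-oscillating* if, for every subanalytic set $S$, it lies eventually in $S$ or eventually outside $S$. For the differential equation $\dot x=-\nabla f(x)$, non-oscillation is a strong form of Thom's gradient conjecture on the convergence of secants. Thom's conjecture was proved in [10] (see also [11]), and non-oscillation for the differential equation is the subject of the recent preprints [12], [13]. Results on trajectories do not cover (2). Its map is nonsmooth, and a single step can be much longer than the distance to the set being crossed.

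Our results are the following. We say that $X$ is *locally polyhedral* at $x^*$ if there are an analytic diffeomorphism $\Theta$ of a neighborhood $B$ of $x^*$ onto an open set, and a polyhedron $Q$, such that $\Theta(X\cap B)=Q\cap\Theta(B)$. This holds for all polyhedra, and for analytic inequality constraints whose active gradients at $x^*$ are linearly independent.

**Proposition 1:** Under (3), let $\{x_k\}$ be a bounded sequence generated by (2). Then $\{x_k\}$ is non-oscillating, or there is a closed subanalytic set $Y$ such that $x_k\notin Y$ for large $k$ and $\operatorname{dist}(x_{k+1},Y)/\operatorname{dist}(x_k,Y)\to0$.

**Proposition 2:** Under (3), let $\{x_k\}$ be a bounded sequence generated by (2). If $\lambda<1$, or if $X$ is locally polyhedral at the limit of $\{x_k\}$, then $\{x_k\}$ is non-oscillating.

To our knowledge Proposition 2 is new even for $X=R^n$. Under its hypotheses we obtain three consequences by choosing $S$.

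- The set of constraints active at $P[x_k-\alpha\nabla f(x_k)]$ is eventually constant. If $X$ is the positive semidefinite cone and $\lambda<1$, the rank of this matrix is eventually constant.
- For every bounded subanalytic function $h$, the sequence $h(x_k)$ is eventually monotone, because $h\circ T-h$ has eventually constant sign along $\{x_k\}$.
- Unless the method terminates, the unit vectors along $x_k-\lim x_k$ and along $x_{k+1}-x_k$ converge.

The threshold in (3) cannot be raised. For small $\epsilon>0$ take $\alpha=\lambda=1$, $X=\{(u,v)\mid v\ge0\}$ and $f=\frac12(u^2+v^2)+\epsilon u^2-\epsilon uv$. The iterates $(1,0)$, $(-2\epsilon,\epsilon)$, $(5\epsilon^2,0),\dots$ converge, and the constraint is active at every second one. We do not know whether oscillation can actually occur in the second alternative of Proposition 1, and we give no bound on the index at which the active set settles.

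The proof of Proposition 1 uses only the subanalyticity of $T$ and the following properties.

**Lemma 3:** There is a continuously differentiable subanalytic function $\varphi$ near $X$ such that, locally uniformly,

$$\nabla\varphi(x)=M(x)[x-T(x)], \tag{4}$$

$$\langle M(z)(x-z),T(x)-T(z)\rangle\ge(1-\lambda)\langle M(z)(x-z),x-z\rangle-O(|x-z|^3). \tag{5}$$

Every bounded sequence generated by (2) converges to a fixed point of $T$.

**Proof:** Put $\xi(x)=x-\alpha\nabla f(x)$ and $\pi(\xi)=\max_{z\in X}\{\langle\xi,z\rangle-\frac12|z|^2\}$. The function $\pi$ is convex with gradient $P$. Hence (4) holds for

$$\varphi(x)=\lambda\big[\langle x,\xi(x)\rangle-\tfrac12|x|^2+\alpha f(x)-\pi(\xi(x))\big],$$

which is a multiple of the forward-backward envelope [14]. Inequality (5) follows from the monotonicity of $P$ and from $\xi(x)-\xi(z)=M(z)(x-z)+O(|x-z|^2)$.

By (3), $f(x_{k+1})\le f(x_k)-|x_{k+1}-x_k|^2/2\alpha$, so the steps tend to zero. Integrating (4) along a step and using (5), we obtain $\varphi(x_{k+1})\le\varphi(x_k)-c|x_{k+1}-x_k|^2$ for large $k$, with $c>0$. Also $|\nabla\varphi(x_{k+1})|=O(|x_{k+1}-x_k|)$. Convergence now follows from Kurdyka's inequality [15] and [9, Theorem 2.9]. Q.E.D.

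In Section 2 we suppose that the sequence oscillates and find a graph of least dimension near which this is visible. A reduction to a graph of bounded slope also appears in [12], but we use no result of [11]–[13]. We then construct an energy for the rescaled motion transverse to the graph. Section 3 contains the proofs of the propositions.

## 2. Estimates Near a Graph

"Definable" will mean globally subanalytic. We use freely cell decomposition, definable choice, piecewise monotonicity with uniform bounds in families, finiteness of critical values, and polynomial boundedness [16]. We need three further facts.

**(A)** A bounded definable set is a finite union of definable pieces, each of which is, in suitable orthonormal coordinates, the graph of a Lipschitz map on an open subset of some $R^l$. Any two points of a piece are joined within it by a path whose length is at most a constant times their distance [17].

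**(B)** For each definable $h:R^l\to R$ there is a closed nowhere dense definable set $W$ off which $h$ is twice continuously differentiable and $|\nabla h|\le C|h|/\operatorname{dist}(\cdot,W)$.

Fact (B) follows from the preparation theorem [18], [19], applied in each variable $t$. That theorem writes $h$, cell by cell, as $a|t-\theta|^qu$. Here $u$ is an analytic unit evaluated at bounded functions $a_i|t-\theta|^{q_i}$, and $a,a_i,\theta$ do not depend on $t$. Thus $|\partial h/\partial t|\le C|h|/|t-\theta|$.

**(C)** A uniform limit of continuous functions on a closed ball, all taken from one definable family, is definable [20].

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. For sequences these relations refer to large $k$. We put $d_Y=\operatorname{dist}(\cdot,Y)$.

An affine change of variables preserves (4) and (5), so we may assume $x_k\to0$ and $M(0)=I$. Near $0$ the maps $T$, $M$, $\varphi$ are definable and Lipschitz. **From now on we suppose that some definable set $S$ and its complement both contain $x_k$ for infinitely many $k$.**

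Call a nonempty closed definable set $Y$ *good* if $d_Y(x_{k+1})\gtrsim d_Y(x_k)$ and if $h(x_k)$ converges for every bounded definable $h$ satisfying

$$d_Y(x)\,|h(x)-h(z)|\lesssim|x-z|\qquad\text{for all } x,z \text{ near } 0. \tag{6}$$

**Lemma 4:** In suitable orthonormal coordinates there is a definable Lipschitz graph $Y=\{y(s)=(s,\zeta(s))\mid s\in R^m\}$ through $0$, with $m<n$, which is not good and has the following property. If $|x_k-y(s_k)|\lesssim d_Y(x_k)$, then $\{s_k\}$ is non-oscillating, and for every nonempty closed nowhere dense definable $W_0\subset R^m$ and large $k$,

$$0<d_{W_0}(s_k)\lesssim d_{W_0}(s_{k+1}),\qquad d_Y(x_k)=o(d_{W_0}(s_k)). \tag{7}$$

**Proof:** Let $W$ be good. The indicators of $W$ and $W\cap S$ satisfy (6) for $W$, so $x_k\notin W$ for large $k$. For any nonempty closed definable $Z$, the function $\min\{1,d_Z/d_W\}$, set to zero on $W$, satisfies (6) for $W$. It therefore has a limit along $\{x_k\}$. If this limit exceeds $c>0$ and $h$ satisfies (6) for $Z$, then $h\min\{1,d_Z/(cd_W)\}$ satisfies (6) for $W$, and $h(x_k)$ converges. It follows that $Z$ is good if $d_Z(x_k)\asymp d_W(x_k)$, and that finite unions of good sets are good.

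The boundary of $S$ is not good, since the indicator of $S$ satisfies (6) for it. Let $Y$ be a set of least dimension $m<n$ that is not good. It contains $0$. By (A) we may take it to be the closure of a Lipschitz graph.

Let $W$ be nonempty, closed and definable, with $\dim W<m$. Select definably a nearest point in $Y$ for each point of $W$, and let $W'$ be the closure of the selected set. Then $\dim W'<m$ and $d_Y\le d_{W'}\le d_Y+2d_W$. If $d_Y(x_k)\gtrsim d_W(x_k)$, then $Y$ would be good. Hence $d_Y(x_k)=o(d_W(x_k))$. Taking for $W$ the edge of the graph, we see that a definable Lipschitz extension to $R^m$ does not change the order of $d_Y(x_k)$. We replace $Y$ by this extension.

For $W=y(W_0)$ we now have $d_W(x_k)\asymp d_{W_0}(s_k)$, which gives (7). Finally let $A\subset R^m$ be definable with nonempty boundary $W_0$, and put $Z=y(\bar A)$. The ratio $d_Z(x_k)/d_W(x_k)$ tends to zero along the indices with $s_k\in A$, and is bounded away from zero along the others. So one of these two index sets is finite. Q.E.D.

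Call a definable subset of $R^m$ *typical* if it contains $s_k$ for all large $k$. Limits and estimates for functions of $s$ refer to the filter of typical sets. A definable property that holds at infinitely many $s_k$ holds for typical $s$. Consequently each definable function has constant sign for typical $s$, and has a limit in $[-\infty,\infty]$.

Let $\bar s(s)$ consist of the first $m$ coordinates of $T(y(s))$. By (7), $|\bar s(s_k)-s_{k+1}|=o(d_{W_0}(s_{k+1}))$ for every $W_0$. So $\bar s(s)$ is typical when $s$ is. By (B), for each positive definable $h$,

$$\kappa(h)=\lim \frac{h(\bar s(s))}{h(s)}=\lim_{k\to\infty}\frac{h(s_{k+1})}{h(s_k)}\quad\text{exists, and}\quad 0<\kappa(h)<\infty. \tag{8}$$

To see the two bounds, note that polynomial boundedness gives $d_{W_0}^{\,q}\lesssim h\lesssim d_{W_0}^{-q}$ for some $W_0$ and $q$, while $d_{W_0}(s_k)\ge c^k$ by (7). If $h\lesssim\tilde h$, then $\kappa(h)\le\kappa(\tilde h)$.

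Write $\langle u,v\rangle_s=\langle M(y(s))u,v\rangle$, with norm $|u|_s$. Consider the equation $Dy(s)^TM(y(s))(x_k-y(s))=0$ in a region $|x_k-y(s)|\lesssim d_Y(x_k)$. By (7), and by (B) applied to $Dy$, its derivative in $s$ is $-J^TJ+o(1)$, where $J=\lim Dy$. The inverse function theorem gives a unique solution, which we take as $s_k$ from now on. Put

$$r_k=|x_k-y(s_k)|_{s_k}\asymp d_Y(x_k),\qquad a(s)=d_Y(T(y(s))).$$

Since $\{x_k\}$ oscillates and $\{s_k\}$ does not, $r_k>0$ infinitely often. Since $T$ is Lipschitz,

$$a(s_k)\lesssim r_k+r_{k+1},\qquad r_{k+1}\lesssim r_k+a(s_k). \tag{9}$$

Let $\mathcal R$ be the set of positive definable functions $\rho(s)$ such that $r_k\ge\rho(s_k)$ infinitely often. Each $\rho\in\mathcal R$ tends to zero and is $o(d_{W_0})$ for every $W_0$. By (B), $\nabla\rho\to0$.

We use two types of *chart*. Each has a parameter $b$, a center $y(b)=y(s)$, and a scale $\rho(b)$.

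*Type 1.* Here $b=s$, and $\rho\in\mathcal R$ satisfies $a\lesssim\rho$.

*Type 2.* This type is used only when $\rho\in\mathcal R$ implies $2\rho\in\mathcal R$. Here $b=(s,r)$ and $\rho(b)=r>0$. A definable set is typical if, for some $\rho_-\in\mathcal R\cup\{0\}$ and some positive definable $\rho_+\notin\mathcal R$, it contains all $(s,r)$ with $s$ typical and $\rho_-(s)<r<\rho_+(s)$. By cell decomposition, each definable set or its complement is typical. Moreover $a\in\mathcal R\cup\{0\}$, since otherwise $r_k=o(a(s_k))$, contrary to (8) and (9). Thus $a=o(r)$.

In both types, if $b$ is typical then so is every $\tilde b$ with $|\tilde b-b|\le C\rho(b)$ and $\rho(\tilde b)\ge\rho(b)/C$, for fixed $C$. This follows from (7) and from (B) applied to $\rho_\pm$. Applying (B) in the variable $b$, we obtain for definable $h$

$$\rho|\nabla h|\lesssim|h|,\qquad\text{and}\qquad\rho\nabla h\to0\ \text{ if $h$ is bounded.} \tag{10}$$

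The second statement is the first one applied to $h-\lim h$.

Fix $R\ge3$. The *fiber* $F_b$ is the set of $w\in R^n$ with $|w|\le R$ such that

$$\langle w,Dy(b)v\rangle_s+\tfrac12(|w|_s^2-1)D\rho(b)v=0\qquad\text{for all } v. \tag{11}$$

In type 2 this is the unit sphere normal to $Y$. In type 1 it is a nearly flat spherical cap that contains that sphere. The slight bending of the cap produces the cancellations in Lemma 5.

A *state* $(b,w)$, with $w\in F_b$, represents the point $x=y+\rho w$. By (10) and the inverse function theorem, used as above, states are local coordinates, and

$$|db|+\rho|dw|\asymp|dx|. \tag{12}$$

The point $T(x)$ is within $O(\rho)$ of $y(\bar s(s))$. We write $T(x)=y'+\rho'w'$, with $y'=y(b')$ and $\rho'=\rho(b')$, and call $(b',w')$ the *successor*. In type 1 it is determined by (11) at $b'$. In type 2 we fix $\epsilon>0$, let $y'$ be the foot of the normal through $T(x)$, and set $\rho'=\max\{|T(x)-y'|_{s'},\epsilon r\}$. In both types $\rho'\asymp\rho$, and $b'$ is typical when $b$ is, by (8). Also $|db'|+\rho|dw'|\lesssim|dx|$. All estimates below hold for typical $b$, uniformly on $F_b$.

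Let $\psi_0=(y,\rho,Dy,D\rho)$. The letter $\psi$ always denotes a bounded definable map of $b$ that includes the components of $\psi_0$. For a state define

$$g=|w'-w|,\qquad\sigma_\psi=|\psi(b')-\psi(b)|,\qquad\gamma_\psi=g+\sigma_\psi,$$

and write $\sigma_0,\gamma_0$ when $\psi=\psi_0$. Note that $\sigma_\psi\to0$. The energy of the state is

$$E=\varphi(x)+\rho\langle y'-y,w\rangle_s+\tfrac12\rho(\rho'-\rho)(|w|_s^2-1),\qquad U=\frac{E-\min_{F_b}E}{\rho^2}.$$

A *section* is a definable choice of $w(b)\in F_b$.

**Lemma 5:** (a) Along a curve of states on which $b,w,b'$ are differentiable,

$$dE=\rho\rho'\langle w-w',dw\rangle_s-\langle y'-y,dy\rangle_s-(\rho'-\rho)d\rho+O\big(\rho\gamma_0(|db|+\rho|dw|)\big). \tag{13}$$

(b) If $w,\tilde w\in F_b$ and $\sigma\ge\max\{\sigma_0(w),|\tilde w-w'|\}$, then

$$U(\tilde w)\le U(w)-c\,g(w)^2+C\sigma^2. \tag{14}$$

In particular $U$ is bounded.

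(c) For $w_1,w_2\in F_b$,

$$|b_1'-b_2'|\lesssim\rho\,\big(|U(w_1)-U(w_2)|+\gamma_0(w_1)+\gamma_0(w_2)\big). \tag{15}$$

**Proof:** (a) Put $D=y'-y+(\rho'-\rho)w$, so that $x-T(x)=\rho'(w-w')-D$. By (4),

$$d\varphi=\langle\rho'(w-w')-D,\ dy+w\,d\rho+\rho\,dw\rangle_s$$

up to the error in (13). The same error absorbs $\rho'\langle w-w',dy+w\,d\rho\rangle_s$ and the terms that come from differentiating $M(y)$. The rest of $dE$ is

$$\rho\langle D,dw\rangle_s+\big[\langle y'-y,w\rangle_s+\tfrac12(\rho'-\rho)(|w|_s^2-1)\big]d\rho+\rho\big[\langle dy'-dy,w\rangle_s+\tfrac12(|w|_s^2-1)(d\rho'-d\rho)\big].$$

By (11) the last bracket is $O(\sigma_0|db'|)$, since $Dy$ and $D\rho$ change by at most $\sigma_0$ from $b$ to $b'$. The terms $\rho\langle D,dw\rangle_s$ cancel. Besides $\rho\rho'\langle w-w',dw\rangle_s$, there remains

$$-\langle y'-y,dy\rangle_s-(\rho'-\rho)\big[\langle w,dy\rangle_s+\tfrac12(|w|_s^2-1)d\rho+d\rho\big],$$

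and (11) gives (13).

(b) Put $u=\tilde w-w$, $w_t=w+tu$ and $x_t=y+\rho w_t$. First hold $b'$ fixed in the formula for $E$. By (4), the derivative of $E$ in $t$ is then

$$\rho\rho'\langle w_t-w',u\rangle_s-\rho\langle T(x_t)-T(x),u\rangle_s+O(\rho^2|x_t-T(x_t)|\,|u|).$$

By (5) the second term is at most $o(\rho^2|u|^2)$, and $|x_t-T(x_t)|\lesssim\sigma_0+\rho(g+|u|)$.

Next move $b'$ along a segment to $\tilde b'$. This segment has length $O(\rho|u|)$. By (10), $Dy$ and $D\rho$ differ on it from their values at $b$ by $\sigma_0+o(|u|)$. By (11) for $\tilde w$, the move changes $E$ by $\rho^2|u|(O(\sigma_0)+o(|u|))$. Altogether

$$U(\tilde w)-U(w)\le\frac{\rho'}{2\rho}\big(|\tilde w-w'|_s^2-|w-w'|_s^2\big)+O(\sigma_0|u|)+o(|u|^2+g|u|).$$

Since $|u|\le g+\sigma$, we obtain (14).

(c) First let $w_1,w_2$ be sections. Subtract the two formulas (13), and apply (10) to $E(w_1)-E(w_2)$ and to $w_1,w_2$. This shows that

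$$|\langle y_1'-y_2',Dy\,v\rangle_s+(\rho_1'-\rho_2')D\rho\,v|$$

is at most $C|v|$ times the right side of (15). For $v=b_1'-b_2'$ it equals $|Dy\,v|^2+(D\rho\,v)^2+o(|v|^2)\gtrsim|v|^2$. So (15) holds for each pair of sections.

If no constant worked uniformly on $F_b$, the supremum of the ratio of the two sides would tend to infinity. Definable choice would then give two sections that violate (15). Q.E.D.

From (10) and (15), for every $\psi$,

$$|\psi(b_1')-\psi(b_2')|=o\big(|U(w_1)-U(w_2)|+\gamma_0(w_1)+\gamma_0(w_2)\big). \tag{16}$$

**Lemma 6:** Let $Z_b$ be a definable family of nonempty compact subsets of a fixed ball. There is a $\psi$ such that, for typical $b$ and $\tilde b$, the Hausdorff distance between $Z_b$ and $Z_{\tilde b}$ is at most $|\psi(b)-\psi(\tilde b)|$.

**Proof:** Put $H(b,z)=\operatorname{dist}(z,Z_b)$ for $z$ in the ball. Take a cell decomposition on whose open cells $H$ is continuously differentiable. For typical $b$ these cells contain $(b,z)$ for almost every $z$. Since $H$ is 1-Lipschitz in $z$, it is jointly continuous over such $b$.

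For a definable selection $z(b)$ in the open cells, put $\psi_z(b)=(z(b),H(b,z(b)))$. The chain rule gives $|\partial_bH(b,z(b))v|\le2|D\psi_z\,v|$. Hence, for typical $b$, the set of all gradients $\partial_bH(b,z)$ on open cells is bounded. Otherwise a selection with $|\partial_bH|\ge1/\rho$ would contradict (10).

Select definably, from this set, a basis of its span whose volume is at least half the supremum. By Cramer's rule every member of the set is a combination of this basis with coefficients at most 2 in absolute value. Collecting the corresponding $\psi_z$ into $\psi$, we get $|\partial_bH\,v|\lesssim|D\psi\,v|$.

Now apply (A) to the graph of $\psi$. On some typical set, any $b,\tilde b$ are joined by a path along which $\psi$ has length $O(|\psi(b)-\psi(\tilde b)|)$. Integrating along the path, and using Fubini's theorem, we obtain $|H(b,z)-H(\tilde b,z)|\lesssim|\psi(b)-\psi(\tilde b)|$ for almost every $z$, hence for all $z$. It remains to multiply $\psi$ by a constant. Q.E.D.

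**Lemma 7:** There are a map $\psi$, sections $w_1,\dots,w_N$ with energies $U_1<\dots<U_N$, and a bounded definable function $\Psi(b,e)$, nondecreasing in $e$, with the following properties. Write $\gamma=\gamma_\psi$, and let the *index* of a state be the least $j$ that minimizes $|U-U_j|$.

(a) $\gamma(w_i)=o(|U_i-U_j|)$ for $i\ne j$.

(b) If $w$ has index $j$, then $|U(w)-U_j|+\gamma(w_j)+|b'-b_j'|/\rho\lesssim\gamma(w)$.

(c) If the successor of a state is a state, its index is not larger.

(d) For states numbered $p,\dots,q$, each the successor of the preceding one,

$$\sum_{k=p}^{q-1}\gamma(b_k,w^k)\le\Psi(b_p,U(w^p))-\Psi(b_q,U(w^q))+o(1). \tag{17}$$

The term $o(1)$ is as small as we wish when all the $b_k$ lie in a suitable typical set.

**Proof:** We first adapt the talweg argument of [15]. Let $e$ range over a fixed interval $[0,C]$ that contains the values of $U$, and put

$$\omega(b,e)=\min_{w\in F_b}\{\gamma_0(w)+|U(w)-e|^{1/2}\}.$$

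Select a minimizer $w(e)$ definably and write $e=U(w(e))\pm u(e)^2$. Differentiating in $e$ and using (13), we get $1\lesssim\omega\,(|\dot w|+|\dot u|)$ except at finitely many $e$. Let $\Phi(b,e)$ be a large multiple of $\int_0^e(\sum_\nu|\dot w_\nu|+|\dot u|)$, where the sum is over coordinates. The functions involved are bounded and have boundedly many monotone pieces. So $\Phi$ is bounded and definable, it is continuous in $e$, and

$$\partial_e\Phi\ge1/\omega. \tag{18}$$

Let $e_i(b)$ be the endpoints of finitely many intervals that partition $[0,C]$ and on which $\partial_e\Phi$ is continuous and monotone and (18) holds. Then $\partial_e\Phi\cdot\min_i|e-e_i|$ is bounded, so $\min_i|U(w)-e_i|\lesssim\gamma_0(w)$. Let $w_i$ minimize $|U-e_i|+\gamma_0$ on $F_b$. With $\psi=\psi_0$, these sections satisfy

$$\min_i\{|U(w)-U_i|+\gamma_0(w_i)\}\lesssim\gamma_\psi(w)\qquad\text{for all } w\in F_b. \tag{19}$$

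Take a shortest list of sections that satisfies (19) for some $\psi$, and order it by energy.

*Proof of (a) and (b).* We show that these hold for every enlargement of $\psi$. Suppose $|U_i-U_j|\lesssim\gamma_\psi(w_i)$ with $i\neq j$. Interchanging $i$ and $j$ if necessary, we may assume $\gamma_\psi(w_j)\le\gamma_\psi(w_i)$. If $i$ attains the minimum in (19), then $\gamma_\psi(w_i)\lesssim\gamma_\psi(w)$ by (16), and so $j$ serves in place of $i$. Thus $w_i$ could be deleted from the list. This contradiction proves (a) and the strict ordering. Property (b) follows from (a), (19), (15) and (16).

*Proof of (c).* Put $\Delta_i=U_{i+1}-U_i$ and $\ell_i=U_i+\Delta_i/2$. Let $\Xi_i$ be $(U-U_i)/\Delta_i$ truncated to $[0,1]$. Apply Lemma 6 to the graph over $F_b$ of $(\Phi(b,U),\Xi_1,\dots,\Xi_{N-1})$, enlarge $\psi$ accordingly, and write $\sigma=\sigma_\psi(w)$. If $w'\in F_{b'}$, there is then a $\tilde w\in F_b$ with

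$$|\tilde w-w'|\le\sigma,\quad|\Phi(b,U(\tilde w))-\Phi(b',U(w'))|\le\sigma,\quad|\Xi_i(b,\tilde w)-\Xi_i(b',w')|\le\sigma. \tag{20}$$

Suppose $U(w)\le\ell_i(b)$ and $U(w')>\ell_i(b')$. Then $U(\tilde w)\ge\ell_i-\sigma\Delta_i$, and (14) gives

$$cg^2+(\ell_i-U(w))\le C\sigma^2+\sigma\Delta_i.$$

By (19), $\Delta_i/2-(\ell_i-U(w))\lesssim g+\sigma$. Since $\sigma\to0$, these inequalities give first $\Delta_i\lesssim g+\sigma$ and then $g+\Delta_i\lesssim\sigma$. Now (a) and (16), applied to $w$ and $w_i$, give $\sigma=o(\sigma)$. This is impossible because $\Delta_i>0$.

*Proof of (d).* For each $j$ put $\mu=\sigma_\psi(w_j)$ and

$$\Phi_j(b,e)=\int_0^e\min\{\partial_e\Phi,1/\mu\},$$

where $1/0=\infty$. This function is bounded and definable. It equals $\chi_j(b,\Phi(b,e))$, where $\chi_j(b,\cdot)$ is nondecreasing and 1-Lipschitz. Extend $\chi_j(b,\cdot)$ by a constant to a fixed interval, and apply Lemma 6 to its graph. Together with (20), this yields a further enlargement $\tilde\psi$ such that

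$$\Phi_j(b',U(w'))\le\Phi_j(b,U(\tilde w))+C\sigma_{\tilde\psi}.$$

Let $w$ have index $j$. By (b) and (16), $|\sigma-\mu|=o(g+\sigma)$. Fix a large $K$.

- If $g\ge K\sigma$, then $U(\tilde w)\le U(w)-cg^2/2$ by (14). On the interval $[U(w)-cg^2/2,U(w)]$ we have $\omega\lesssim g$, and also $\mu\lesssim g$. By (18), $\Phi_j(b,U(w))-\Phi_j(b,U(\tilde w))\gtrsim g$.
- If $g<K\sigma$, then $\sigma\lesssim\mu$. By (14), $\Phi_j(b,U(\tilde w))-\Phi_j(b,U(w))\le C\sigma^2/\mu\lesssim\sigma$.

Define $\Psi=K_1\Phi_j+K_2j$ on the levels of index $j$, with $K_1$ large and then $K_2$ large. In view of (c), every step satisfies

$$g\le\Psi(b,U(w))-\Psi(b',U(w'))+C\sigma_{\tilde\psi}. \tag{21}$$

By (c), the sequence of states splits into at most $N$ runs of constant index $j$. For each component $h$ of $\tilde\psi$, (b) and (16) give $h(b')-h(b)=[h(b_j')-h(b)]+o(\gamma_\psi)$. The bracket is a definable function of $b$, so it has constant sign. Since $h$ has a limit, telescoping over each run gives $\sum\sigma_{\tilde\psi}\le o(1)(1+\sum\gamma_\psi)$. With (21) and the boundedness of $\Psi$, this shows that $\sum\gamma_{\tilde\psi}$ is bounded and $\sum\sigma_{\tilde\psi}=o(1)$. Renaming $\tilde\psi$ as $\psi$, we obtain (17). Q.E.D.

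## 3. Proofs of Propositions 1 and 2

**Proof of Proposition 1:** We continue to suppose that $\{x_k\}$ oscillates. We will show that

$$\mathcal R=\emptyset,\qquad a=0,\qquad r_k>0\text{ for large }k,\qquad r_{k+1}/r_k\to0. \tag{22}$$

This gives the second alternative of the proposition.

We begin with an observation. Suppose that in some chart the $x_k$, for large $k$, are successive states $(b_k,w^k)$, and that $b_k$ lies eventually in each typical set. By (17), $w^k$ converges to some $w^*$. Suppose $w^*\ne0$. Then $d_Y(x_k)\asymp\rho(b_k)\asymp\rho(b_{k+1})$. If $h$ satisfies (6), then $h(x_k)-h(y(b_k)+\rho(b_k)w^*)\to0$, and the second term converges because it is a bounded definable function of $b_k$. Thus $Y$ is good, contrary to Lemma 4.

*Case 1: Some $\rho\in\mathcal R$ has $2\rho\notin\mathcal R$.*

By (8) and (9), $a\lesssim\rho$. In the chart of type 1 with this scale we have $|w^k|=r_k/\rho(s_k)+o(1)$. So the $x_k$ are states for large $k$, and $|w^*|\ge1$. The observation gives a contradiction.

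*Case 2: $\rho\in\mathcal R$ implies $2\rho\in\mathcal R$.*

*Step 1. Either (22) holds, or there is an $\epsilon>0$ such that $r_{k+1}\ge\epsilon r_k$ whenever $k$ is large and $(s_k,r_k)$ is typical.*

Let $\Pi$ be the orthogonal projection on the limit of the normal spaces of $Y$. For $v$ in this space define, as limits over typical $(s,r)$,

$$L(v)=\lim\frac{\Pi[T(y+rv)-T(y)]}{r},\qquad G(v)=\frac{|v|^2}2-\lim\frac{\varphi(y+rv)-\varphi(y)-r\langle\nabla\varphi(y),v\rangle}{r^2}.$$

The limits are uniform on bounded sets, by equicontinuity. By (4) and (5), $L=\nabla G$ and $G$ is convex. Since $(s,tr)$ is typical along with $(s,r)$, the function $G$ is positively homogeneous of degree two. By (C), $2G$ has finitely many critical values on the unit sphere. Let $\epsilon>0$ be different from all of them.

Let $\theta$ be a unit vector with $|L(\theta)|\ge\epsilon$, and put $\theta'=L(\theta)/|L(\theta)|$. As in the power method, convexity gives

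$$|L(\theta')|\ge2G(\theta')\ge2|L(\theta)|-\langle L(\theta),\theta\rangle>\epsilon.$$

The last inequality is strict because equality would force $L(\theta)=\epsilon\theta$.

Put $u_k=x_k-y(s_k)$. Since $a=o(r)$, at typical $(s_k,r_k)$ we have $u_k=\Pi u_k+o(r_k)$ and $u_{k+1}=L(\Pi u_k)+o(r_k)$. By compactness of the sphere, for large $k$ with $(s_k,r_k)$ typical,

$$r_{k+1}\ge\epsilon r_k\quad\text{implies}\quad r_{k+2}\ge\epsilon r_{k+1}. \tag{23}$$

If $\mathcal R=\emptyset$, then $a=0$, and (9) shows that $r_k>0$ for all large $k$. Since $\epsilon$ in (23) can be arbitrarily small, the assertion follows.

If $\mathcal R\ne\emptyset$, fix $\rho_0\in\mathcal R$ with $\rho_0\ge a$, and take $\epsilon<\kappa(\rho_0)$. Choose $\rho\ge\rho_0$ in $\mathcal R$ so that (23) holds when $k\ge k_0$ and $t_k=r_k/\rho(s_k)\ge1$. By (9), $t_{k+1}\le C(t_k+1)$. Suppose $t_k>2C$ and $r_{k+1}<\epsilon r_k$. Then $t_{k-1}\ge1$, so $r_k<\epsilon r_{k-1}$ by (23). Since $\kappa(\rho)>\epsilon$, we get $t_{k-1}\ge(1+c)t_k$. Repeating this argument gives $t_{k_0}\ge(1+c)^{k-k_0}t_k$, which is impossible for large $k$. This completes Step 1.

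Assume that (22) fails, and use the chart of type 2 with this $\epsilon$. Typical iterates are then successive states. If $r_k\ge\rho(s_k)$ eventually for every $\rho\in\mathcal R$, the observation gives a contradiction. It remains to exclude the possibility that $r_k<\rho(s_k)$ infinitely often for some $\rho\in\mathcal R$, and hence for all larger $\rho$.

*Step 2. Selection of an inward and an outward crossing.*

Let $\eta>0$ be small. Constants implied by $\lesssim$ and $O(\cdot)$ below do not depend on $\eta$. Choose $\rho_1\ge\rho_0$ in $\mathcal R$ so large that $r_k<\rho_1(s_k)$ infinitely often, and that the estimates of type 2 hold for $r\gtrsim\rho_1(s)$ with every $o(1)$ at most $\eta$. Among these estimates we include (10) for $U_j$ and $\rho_j'/r$. From here on, $o(1)$ refers to typical $s$.

Put $\tau_k=\log(r_k/\rho_1(s_k))\in[-\infty,\infty)$. There is a $C_1$ such that $|\tau_{k+1}-\tau_k|\le C_1$ if $\tau_k\ge0$, and $\tau_{k+1}\le C_1$ otherwise. Given $\Lambda$, call a maximal run of indices with $\tau_k\ge0$ an *excursion* if $\tau_k\ge\Lambda$ somewhere in it. There are infinitely many excursions, and each is finite. By (17), $\sum\gamma\le C_0$ on each late excursion, with $C_0$ independent of $\Lambda$.

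For $t\in(C_1+1,\Lambda)$, consider the first upward crossing $\tau_q<t\le\tau_{q+1}$ and the last downward crossing $\tau_p\ge t>\tau_{p+1}$ in an excursion. Except for a set of $t$ of measure at most $C_0/\eta$, both steps satisfy

$$\gamma\le\eta\,|\tau_{k+1}-\tau_k|. \tag{24}$$

Take $\Lambda$ so large that, in any group of $N+1$ consecutive late excursions, (24) holds at all these crossings for a set of $t$ of measure at least one. Some fixed $t$ then works for infinitely many groups.

The index does not increase within an excursion, by Lemma 7(c). It therefore cannot drop strictly in all $N$ passages from one excursion of a group to the next. So there are fixed $i\le j$ and infinitely many pairs $p<q$ with the following properties. The step $p$ is the last downward crossing of an excursion and has index $i$. The step $q$ is the first upward crossing of the next excursion and has index $j$. Both satisfy (24).

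*Step 3. The outward crossing has the higher energy.*

Put $\varrho=e^t\rho_1$. For a state of type 2 define

$$\delta=\log(\rho'/\varrho(s'))-\log(r/\varrho(s)).$$

On the iterates $\delta=\tau_{k+1}-\tau_k$. Let $\delta_i(s,r)$ be its value on the section $w_i$. For $r\asymp\varrho$ we have $r|\partial_r\delta_i|\lesssim\eta$. Also $|\log(r_p/\varrho(s_p))|\le|\delta(x_p)|$. Hence, by (24) and Lemma 7(b),

$$\delta_i(s_p,\varrho(s_p))=(1+O(\eta))\,\delta(x_p)<0.$$

In the same way $\delta_j(s_q,\varrho(s_q))=(1+O(\eta))\delta(x_q)>0$. These signs are definable conditions. So $\delta_i<0<\delta_j$ at $(s,\varrho(s))$ for typical $s$, and $i<j$.

Let $\Delta(s)>0$ be $U_j-U_i$ at $(s,\varrho(s))$. By Lemma 7(a) and (15), at this point

$$\gamma(w_i)+\gamma(w_j)\lesssim\eta\Delta,\qquad|\delta_i|+|\delta_j|=\delta_j-\delta_i\lesssim\Delta. \tag{25}$$

Apply (13) to the derivative in $r$ of $E(w_j)-E(w_i)=r^2(U_j-U_i)$. This gives

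$$2\Delta=-(\rho_j'-\rho_i')/r+O(\eta).$$

Since $\delta_j>\delta_i$ implies $\rho_j'\ge\rho_i'-o(r)$, we conclude that $\Delta\lesssim\eta$.

Now introduce also the chart of type 1 with scale $\varrho$ and $R=3e^{\Lambda+C_1}$. Its fiber over $s$ contains the fiber of type 2 over $(s,\varrho(s))$. Thus $\hat w=w_i$, restricted to $r=\varrho(s)$, is a section of this chart too. In each chart put $V(x)=E(b,w)-E(b,\hat w)$, and denote the two functions by $V_1$ and $V_2$. By (24), (25), Lemma 7(b) and (10),

$$V_2(x_p)=O(\eta\varrho^2\Delta),\qquad V_2(x_q)=(1+O(\eta))\varrho^2\Delta. \tag{26}$$

We transfer these relations to $V_1$. By (12) and (13), in either chart,

$$|\nabla V|\lesssim\rho A,\qquad|\nabla A|\lesssim1/\rho,\qquad\text{where } A=\gamma_0(w)+\gamma_0(\hat w)+|b'-\hat b'|/\rho, \tag{27}$$

in the sense of local Lipschitz constants. For $|w|\le2$ the constants in the chart of type 1 do not depend on $\eta$, because $a\le\varrho$ and $\kappa(\rho_0)\le\kappa(\varrho)\le1$.

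Let $x=y(s)+rw$ be $x_p$ or $x_q$, written in the chart of type 2. Put $x^\circ=y(s)+\varrho(s)w$ and $\hat x=y(s)+\varrho(s)\hat w(s,\varrho(s))$. Then $|x-x^\circ|\lesssim\varrho\Delta$, and $|\delta|+g\lesssim\Delta$ at both $x^\circ$ and $\hat x$.

Take either of these two points, with successor $((s',\rho'),w')$ of type 2. Its image under $T$ is within $O(\varrho\Delta)$ of $y(s')+\varrho(s')w'/|w'|_{s'}$, and the latter point has base $s'$ in both charts. By (12), the successor $(s'',w'')$ of type 1 satisfies

$$|s''-s'|/\varrho+|w''-w'|\lesssim\Delta.$$

The two energies of the point differ by $\varrho$ times the inner product of $y(s'')-y(s')$ with a unit normal at $y(s)$. Since $Dy$ has a limit, this difference is $o(\varrho^2\Delta)$. Therefore $V_1(x^\circ)=V_2(x^\circ)+o(\varrho^2\Delta)$.

In the chart of type 2 we have $A(x^\circ)\lesssim\Delta\lesssim\eta$, by Lemma 7(b), (15) and (25). By the last display, $A(x^\circ)\lesssim\eta+o(1)$ in the chart of type 1. So (27) shows that $V_1$ and $V_2$ each change by $O(\eta\varrho^2\Delta)$ between $x$ and $x^\circ$. Hence (26) holds for $V_1$. By (B), it is immaterial in which chart we take the base point at which $\varrho$ and $\Delta$ are evaluated.

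*Step 4. The contradiction.*

Work in the chart of type 1, and put $\ell(s)=U(s,\hat w)+\Delta(s)/2$. For small $\eta$, Step 3 gives $U<\ell$ at $x_p$ and $U>\ell$ at $x_q$. The function $\Psi$ is nondecreasing in $e$, and $\Psi(s,\ell(s))$ has a limit. So the right side of (17), from $p$ to $q$, is at most $o(1)$.

All iterates from $p$ to $q$ are states of this chart, since $\tau_k<\Lambda+C_1$ there. But $|w|\ge1-o(1)$ at $p$, while $|w|\le e^{-t}+o(1)<1/2$ at some iterate between the two excursions. So the left side of (17) is at least $1/2-o(1)$. This contradiction proves (22). Q.E.D.

**Proof of Proposition 2:** Suppose that $\{x_k\}$ oscillates, so that (22) holds. Then

$$r_k=o(h(s_k))\qquad\text{for every positive definable } h. \tag{28}$$

Put $y_k=y(s_k)$, $p_k=T(y_k)\in Y$ and $u_k=x_k-y_k$. Up to $o(r_k)$, the vector $x_{k+1}-p_k$ is a chord of $Y$ of length $O(r_k)$, while $u_k$ is normal to $Y$. Since $Dy$ has a limit, we obtain, in the original coordinates and with $x^*=\lim x_k$,

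$$\langle M(x^*)u_k,\ T(x_k)-T(y_k)\rangle=o(r_k^2). \tag{29}$$

If $\lambda<1$, this contradicts (5).

Let $\lambda=1$, and let $\Theta$ and $Q$ describe $X$ near $x^*$. We have $y(\bar s(s))=T(y(s))\in X$, and $\bar s(s)$ is typical when $s$ is. Hence $y(s)\in X$ for typical $s$, and $\Theta(y_k)$ and $\Theta(p_k)$ have the same active constraints in $Q$ for large $k$. By (28), the slacks of the other constraints at $\Theta(p_k)$ are of larger order than $r_k$.

With $\xi$ as in Lemma 3, the vector $\nu(x)=D\Theta(T(x))^{-T}[\xi(x)-T(x)]$ is normal to $Q$ at $\Theta(T(x))$, and it is Lipschitz in $x$. The face $F$ of $Q$ exposed by $\nu(y(s))$ is the same for all typical $s$. It contains $\Theta(p_k)$, and therefore also $\Theta(y_k)$.

The polyhedron $Q$ has finitely many normal cones. The distance from $\nu(y(s))$ to each of them is either zero or a positive definable function. The normal cone at $\Theta(x_{k+1})$ is within $O(r_k)$ of $\nu(y_k)$, so by (28) it contains $\nu(y_k)$. Thus $\Theta(x_k)\in F$ for all large $k$. It follows that, for fixed $t\in(0,1]$ and large $k$,

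$$z_k=\Theta^{-1}\big(\Theta(p_k)+t[\Theta(x_k)-\Theta(y_k)]\big)$$

belongs to $X$, with $\Theta(z_k)\in F$. By Taylor's formula,

$$z_k-p_k=tu_k+o(r_k),\qquad\langle\xi(y_k)-p_k,\ z_k-p_k\rangle=O(t^2r_k^2).$$

Put $v_k=\xi(x_k)-\xi(y_k)=M(x^*)u_k+o(r_k)$. Convexity of $\pi$ gives $\langle v_k,T(x_k)\rangle\ge\pi(\xi(x_k))-\pi(\xi(y_k))$. Using $z_k$ as a trial point in the definition of $\pi(\xi(x_k))$, we obtain

$$\langle v_k,T(x_k)-p_k\rangle\ge\langle v_k,z_k-p_k\rangle+\langle\xi(y_k)-p_k,z_k-p_k\rangle-\tfrac12|z_k-p_k|^2\ge(ct-Ct^2-o(1))\,r_k^2.$$

For small $t$ this contradicts (29). Q.E.D.
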